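\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rank}_{+}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Nonnegative ranks of noisy tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many nonnegative outer products, or equivalently how many hidden classes in a na\"{\i}ve Bayes model, are needed once noise is added to a constant $n\times\dots\times n$ tensor of order $k\geq3$. Asymptotically the answer is a step function of the noise level, with values $n^{k-1},n^{k-1}/2,\dots,n^{k-1}/k$ and steps at $n^{-1/4},n^{-1/3},n^{-3/8},\dots$. We locate the steps up to constant factors, for both random and worst-case noise. We also show that the nonnegative rank of a uniformly random probability table is asymptotically the largest possible.
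\end{abstract}
\maketitle

\section{Overview}

This article takes up a question suggested by the work of Lim and Comon \cite{LC}. They proved that the tensors of nonnegative rank at most $r$ form a closed set, so that a sufficiently small perturbation never lowers nonnegative rank. We ask how far a perturbation of a given size \textit{raises} it.

In Section~\ref{sec:lower} we obtain a lower bound from the identity that, in \cite{LC}, rules out \textsc{parafac} degeneracy. In Sections~\ref{sec:const} and~\ref{sec:upper} we construct exact nonnegative decompositions that meet this bound. Sections~\ref{sec:random} and~\ref{sec:counts} draw the consequences for random tables.

\section{Introduction}

The \textit{nonnegative rank} $\rk(A)$ of an order-$k$ tensor $A\in\R_+^{n\times\dots\times n}$ is the least $r$ for which
\begin{equation}\label{eq:ntd}
A=\sum\nolimits_{p=1}^{r}T_p,\qquad T_p=\vc u_{p1}\otimes\dots\otimes\vc u_{pk},\qquad \vc u_{pi}\geq0.
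\end{equation}
If $A$ is the joint distribution of $k$ random variables, this is the number of hidden classes in its most parsimonious na\"{\i}ve Bayes model \cite[Section~4]{LC}. One term for each fiber gives $\rk(A)\leq n^{k-1}$. Since a term has $kn$ parameters, $\rk(A)\geq n^{k-1}/k$ for almost every $A$.

Over the complex numbers the parameter count is asymptotically correct for a generic tensor. This is due to Strassen \cite{St} and Lickteig \cite{Li} for $k=3$, and to Abo, Ottaviani, and Peterson \cite{AOP} for all $k\geq3$. The asymptotics of the \textit{maximal} unconstrained rank in order three are treated in recent work of Buczy\'nski and Micha{\l}ek \cite{BM}.

Nonnegative rank has no generic value. Qi, Comon, and Lim \cite{QCL} showed for cubical tensors of order three, and Sumi, Miyazaki, and Sakata \cite{SMS} in general, that every integer between the complex generic rank and $n^{k-1}$ is the nonnegative rank on some open set. These results do not say how large the open sets are. As far as we know, the asymptotic nonnegative rank of a random tensor has not been determined, nor has its dependence on the strength of the noise been considered.

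Let $J$ be the tensor of all ones, which up to scale describes $k$ independent uniform variables. Consider
\[
A=J+\eps G,\qquad 0<\eps\leq1,
\]
where the entries of $G$ lie in $[-1,1]$. The real rank of $A$ is within one of that of $G$, whatever $\eps$ may be. For matrices the nonnegative rank is just as insensitive, being $n$ for almost every $G$. For $k\geq3$, however, it changes at each of the noise levels
\[
\eps_j:=n^{-(j-1)/(2j)},\qquad j=2,\dots,k.
\]

Our main results, Theorems~\ref{thm:lower} and~\ref{thm:upper}, say the following. Fix $k\geq3$ and $0<\eta<1$. There are $c,C>0$ such that, for $2\leq j\leq k$ and all large $n$,
\begin{align*}
\eps\leq c\eps_j&\quad\Longrightarrow\quad\rk(J+\eps G)\leq(1+\eta)\frac{n^{k-1}}{j}&&\text{for every }G,\\
\eps\geq C\eps_j&\quad\Longrightarrow\quad\rk(J+\eps G)\geq(1-\eta)\frac{n^{k-1}}{j-1}&&\text{for all but a fraction }e^{-n^k}\text{ of }G.
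\end{align*}
For example, if $k=3$ and $G$ is uniformly random, then
\[
\rk(J+\eps G)\sim
\begin{cases}
n^2 & \text{if } \eps\gg n^{-1/4},\\
n^2/2 & \text{if } n^{-1/3}\ll\eps\ll n^{-1/4},\\
n^2/3 & \text{if } \eps\ll n^{-1/3},
\end{cases}
\]
where $a\ll b$ means $a/b\to0$. We do not determine the shape of the transition when $\eps/\eps_j$ stays between two constants.

\section{Norms, notation, and standard tools}\label{sec:tools}

As in \cite{LC}, we write $\nm{\cdot}_E$, $\nm{\cdot}_F$, and $\nm{\cdot}_G$ for the $l^1$-, $l^2$-, and $l^\infty$-norms of the entries of a tensor. All three are multiplicative on outer products. Any decomposition \eqref{eq:ntd} satisfies
\begin{equation}\label{eq:budget}
\sum\nolimits_p\nm{T_p}_E=\nm{A}_E,\qquad\max\nolimits_p\nm{T_p}_G\leq\nm{A}_G.
\end{equation}
The identity is the one behind \cite[Proposition~4.1 and Theorem~6.1]{LC}. The inequality comes from $0\leq T_p\leq A$, which is also the starting point of the lower bounds of Fawzi and Parrilo \cite{FP}.

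Throughout, $k\geq3$ is fixed, $D=n^k$, and $\vc 1$ is a vector of ones. The letters $c,C$ denote positive constants that may depend on $k$, $\eta$, and other fixed parameters, but never on $n$. We will use the following known results.

\begin{itemize}
\item \textit{Warren's bound} (\cite{Wa}, in the form of \cite[Section~5]{Al}): If $M\geq P$, then $M$ real polynomials of degree at most $k$ in $P$ variables take at most $(8ekM/P)^P$ sign patterns in $\{-,0,+\}^M$.

\item \textit{Sudakov's inequality} \cite[Chapter~3]{LT}: Let $\mathcal R\subset\R^D$ be bounded and let $\omega=\Ex\sup_{R\in\mathcal R}\ip{\Gamma}{R}$, where $\Gamma$ is a standard Gaussian vector. Then $\mathcal R$ can be covered by $\exp(C\omega^2/\rho^2)$ Euclidean balls of radius $\rho$.

\item \textit{Symmetrization and contraction} \cite[Lemma~6.3 and Theorem~4.12]{LT}: For independent bounded random vectors $\xi_t$, further independent uniform signs $\sigma_t$, and a bounded set $\mathcal T$,
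\begin{equation}\label{eq:contr}
\Ex\sup_{z\in\mathcal T}\Bigl|\sum\nolimits_t\bigl(|\ip{z}{\xi_t}|-\Ex|\ip{z}{\xi_t}|\bigr)\Bigr|\leq4\,\Ex\sup_{z\in\mathcal T}\Bigl|\Bigl\langle z,\sum\nolimits_t\sigma_t\xi_t\Bigr\rangle\Bigr|.
\end{equation}

\item \textit{Bonami's lemma} \cite[Chapter~9]{OD}: A polynomial $f$ of degree $l$ in independent uniform signs satisfies $\Ex f^4\leq9^l(\Ex f^2)^2$. By H\"older's inequality, $\Ex|f|\geq3^{-l}(\Ex f^2)^{1/2}$.

\item \textit{Generic rank} \cite[Section~5]{AOP}: For fixed $j\geq3$ and $q\to\infty$, the generic rank of $(\mathbb C^q)^{\otimes j}$ is $g=(1+o(1))q^{j-1}/j$.
\end{itemize}

By Terracini's lemma, the last result provides vectors $\vc g_{\rho i}$, with $\rho\leq g$ and $i\leq j$, such that
\begin{equation}\label{eq:terr}
\sum\nolimits_{\rho=1}^g\sum\nolimits_{i=1}^j\vc g_{\rho1}\otimes\dots\otimes\vc g_{\rho,i-1}\otimes\R^q\otimes\vc g_{\rho,i+1}\otimes\dots\otimes\vc g_{\rho j}=(\R^q)^{\otimes j}.
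\end{equation}
They may be taken real because a minor that is not identically zero is nonzero at some real point.

\section{Nonexistence of short decompositions for large perturbations}\label{sec:lower}

An informal calculation explains the thresholds. Suppose that \eqref{eq:ntd} has about $n^{k-1}$ terms and that $A$ has entries of order one. By \eqref{eq:budget}, a typical term has bounded entries and $E$-norm about $n$. Think of it as the indicator of a box with sides $s_1\cdots s_k=n$. Its $i$th factor can be spread over all $n$ coordinates only at height $s_i/n$, and each of these coordinates then moves the term by $\sqrt{s_i/n}$ in $F$-norm. They are thus useful for fitting noise of size $\eps$ only if $s_i\geq\eps^2n$. For $j$ modes to be useful at once we need $(\eps^2n)^j\leq n$, i.e.\ $\eps\leq\eps_j$.

The next lemma makes this precise. For the rest of the section, fix $2\leq j\leq k$ and $0<\eta<1$, and put
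\[
\mathcal S:=\{X\in\R_+^{n\times\dots\times n}\mid\rk(X)\leq(1-\eta)n^{k-1}/(j-1)\}.
\]

\begin{lemma}\label{lem:split}
Every $X\in\mathcal S$ with $\nm X_G\leq K$ can be written as $X=Y+R$, where
\begin{enumerate}[\upshape(i)]
\item $Y$ is a sum of at most $n^{k-1}$ outer products whose factors have at most $(1-\eta/2)D$ nonzero entries altogether;
\item $R$ is a sum of outer products whose $F$-norms add up to at most $CK\eps_jn^{k-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a shortest nonnegative decomposition of $X$ and let $\gamma=\eta/(4k)$. By \eqref{eq:budget}, at most $\gamma n^{k-1}$ terms have $E$-norm above $Kn/\gamma$. Put these into $Y$ unchanged.

Write any other term as $T=w\,\vc u_1\otimes\dots\otimes\vc u_k$ with $\nm{\vc u_i}_\infty=1$, and let $s_i=\nm{\vc u_i}_1$. Then
\[
w\leq K,\qquad s_i\geq1,\qquad\nm{\vc u_i}_2^2\leq s_i,\qquad ws_1\cdots s_k\leq Kn/\gamma.
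\]
Number the modes, for this term only, so that $s_1\geq\dots\geq s_k$. For $i\geq j$,
\[
(ws_i)^j\leq w^{j-1}\cdot ws_1\cdots s_k\leq K^jn/\gamma .
\]
For each such $i$, remove from $\vc u_i$ the part $\vc f_i$ formed by its entries of size at most $s_i/(\gamma n)$. At most $\gamma n$ entries remain. Put the truncated term into $Y$. The factors in $Y$ now have at most
\[
kn\cdot\gamma n^{k-1}+\frac{(1-\eta)n^{k-1}}{j-1}\bigl((j-1)n+k\gamma n\bigr)\leq(1-\eta/2)D
\]
nonzero entries.

The difference between $T$ and its truncation telescopes into at most $k$ outer products. Each has one factor $\vc f_i$ with $i\geq j$, and its other factors are dominated by the corresponding $\vc u_l$. Since $\nm{\vc f_i}_2^2\leq s_i^2/(\gamma n)$, its squared $F$-norm is at most
\[
\frac{ws_i}{\gamma n}\cdot ws_1\cdots s_k\leq K^2\gamma^{-3}n^{1/j}=K^2\gamma^{-3}\eps_j^2n.
\]
Summing the norms over at most $n^{k-1}$ terms gives (ii).
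\end{proof}

The remainder $R$ need not be small compared with the noise, since it may carry much of the constant background. What matters is that it ranges over a set of small metric entropy.

\begin{proposition}\label{prop:cells}
Let $\mathcal B\subseteq[0,K]^D$ be an axis-parallel cube, partitioned into $L^D$ cubical cells of side $\tau\geq K\eps_j$. Then $\mathcal S$ meets at most $C^DL^{(1-\eta/2)D}$ cells, where $C$ depends only on $k$ and $\eta$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be a standard Gaussian tensor. The maximum of $\ip{\Gamma}{\vc u_1\otimes\dots\otimes\vc u_k}$ over unit vectors is at most twice its maximum over a $1/(2k)$-net of each sphere. Such a net needs at most $(1+4k)^n$ points, so the expected maximum is at most $C\sqrt n$. The set $\mathcal R$ of all tensors as in Lemma~\ref{lem:split}(ii) therefore has $\omega\leq CK\eps_jD\leq C\tau D$. By Sudakov's inequality, it is covered by $C^D$ balls of radius $\tau\sqrt D$.

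Given $X=Y+R$ in $\mathcal S\cap\mathcal B$, choose a center $R_0$ with $\nm{R-R_0}_F\leq\tau\sqrt D$. The factors of $n^{k-1}$ outer products have $kD$ entries. Choose $P=\lfloor(1-\eta/2)D\rfloor$ of these positions that include all those used by $Y$. There are at most $C^D2^{kD}$ choices in all.

Fix these choices and let $X^*$ be the point of $\mathcal B$ nearest to $Y+R_0$. The entries of $Y+R_0$ are polynomials of degree at most $k$ in $P$ variables. Comparing each with the $L$ left endpoints of the cells in its coordinate determines the cell of $X^*$. By Warren's bound there are at most
\[
(8ekDL/P)^P\leq C^DL^{(1-\eta/2)D}
\]
possibilities for this cell.

Finally, projection onto $\mathcal B$ does not increase distances, so $\nm{X-X^*}_F\leq\tau\sqrt D$ and $\nm{X-X^*}_E\leq\tau D$. The integer vectors indexing the cells of $X$ and $X^*$ thus differ by at most $2D$ in $l^1$-norm. This leaves at most $2^D\binom{3D}{D}\leq16^D$ possibilities for the cell of $X$.
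\end{proof}

By \cite[Corollary~6.3]{LC}, every nonnegative tensor has a best approximation from $\mathcal S$ in the $G$-norm. We can now show that, above the threshold, it misses by a fixed fraction of the noise.

\begin{theorem}\label{thm:lower}
There is a constant $L=L(k,\eta)$ with the following property. Suppose that $L\eps_j\leq\eps\leq1$ and that the entries of $A$ are independent and uniform in $[1-\eps,1+\eps]$. Then, with probability at least $1-e^{-D}$,
\[
\min\nolimits_{X\in\mathcal S}\nm{A-X}_G>\eps/L,
\]
and in particular $\rk(A)>(1-\eta)n^{k-1}/(j-1)$.
\end{theorem}

\begin{proof}
Let $t=\max(0,1-2\eps)$. The cube $\mathcal B=[t,t+4\eps]^D$ lies in $[0,4]^D$ and contains every $X\geq0$ with $\nm{A-X}_G\leq\eps$. For an integer $L\geq4$, apply Proposition~\ref{prop:cells} with $K=4$ and $\tau=4\eps/L$. The probability that $A$ is within $G$-distance $\tau$ of $\mathcal S$ is at most
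\[
C^DL^{(1-\eta/2)D}\Bigl(\frac{3\tau}{2\eps}\Bigr)^D=(6CL^{-\eta/2})^D.
\]
This is at most $e^{-D}$ if $L$ is a large enough constant.
\end{proof}

\section{Nonnegative decompositions of the constant tensor}\label{sec:const}

To match Theorem~\ref{thm:lower}, we first write $J$ as a long sum of nonnegative terms whose tangent spaces span all tensors, with small coefficients. Spanning families of tangent spaces are a familiar tool for unconstrained rank \cite{St,AOP,BM}. Here we must also control their signs and sizes.

Fix $j\geq2$ and $0<\gamma<1$. We work with tensors having $j$ \textit{long} modes and one \textit{short} mode of fixed dimension $d$. The short mode is needed only when $j=2$. For $i\leq j$, the $i$th \textit{face} of a term $\vc u_1\otimes\dots\otimes\vc u_j\otimes\vc w$ is the outer product of its factors other than $\vc u_i$. We write $\vc x\otimes_iF$ for the tensor obtained from $F$ by inserting $\vc x$ as the $i$th factor.

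We begin with a decomposition of bounded size, which we call the \textit{seed}.

\begin{lemma}\label{lem:seed}
There are integers $Q$, $d$, and $r_0\leq(1+\gamma)dQ^{j-1}/j$, with $d=1$ if $j\geq3$, for which the following holds. Let $V=\R^Q$ and adjoin to it a further basis vector $\vc e_0$. There are $\vc v_{pi}\in V$ with $\nm{\vc v_{pi}}_\infty\leq1/3$ and $\vc w_p\in\R_+^d$ such that
\begin{enumerate}[\upshape(i)]
\item $\sum_{p=1}^{r_0}(\vc e_0+\vc v_{p1})\otimes\dots\otimes(\vc e_0+\vc v_{pj})\otimes\vc w_p=\vc e_0^{\otimes j}\otimes\vc 1$;
\item $V^{\otimes j}\otimes\R^d$ is spanned by tensors $\vc x\otimes_i\Phi$, where $i\leq j$, $\vc x\in V$, and $\Phi\in V^{\otimes(j-1)}\otimes\R^d$ is a linear combination of the $i$th faces of the terms in {\upshape(i)}.
\end{enumerate}
\end{lemma}

\begin{proof}
We may rescale $V$ and the short mode at the end. So we ignore the bound on $\vc v_{pi}$ and accept any positive vector in place of $\vc1$. Implied constants in this proof depend only on $j$.

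Call the $2^j$ terms $(\vc e_0\pm\vc v_1)\otimes\dots\otimes(\vc e_0\pm\vc v_j)\otimes\vc w$ a \textit{balanced family}. Their sum is $2^j\vc e_0^{\otimes j}\otimes\vc w$. The span of their $i$th faces contains every product of $\vc w$ with one of $\vc e_0,\vc v_l$ in each long mode $l\neq i$. Using $O(dQ^{j-2})$ balanced families, we arrange that the span of the $i$th faces contains every coordinate tensor with a factor $\vc e_0$, for each $i$. Every further term then makes $\Phi=\bigotimes_{l\neq i}\vc v_{pl}\otimes\vc w_p$ available in (ii).

Suppose $j\geq3$. Let $m=2^\mu$, index the coordinates of $\R^m$ by the group $(\mathbb Z/2)^\mu$, and take $V=\R^q\otimes\R^m$. With $\vc g_{\rho i}$ as in \eqref{eq:terr}, add the $gm^{j-1}$ terms with $\vc w=1$ and
\[
\vc v_i=\vc g_{\rho i}\otimes\vc e_{y_i},\qquad\rho\leq g,\qquad y_1+\dots+y_j=0.
\]
Any $j-1$ of the $y_i$ can be prescribed freely, so (ii) follows from \eqref{eq:terr}.

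The sum of these terms has one component for each $I\subseteq\{1,\dots,j\}$, lying in $V$ in the modes of $I$ and along $\vc e_0$ in the others. The component with $|I|=j$ has real rank at most $gm$, because
\[
\sum\nolimits_{y_1+\dots+y_j=0}\vc e_{y_1}\otimes\dots\otimes\vc e_{y_j}=\frac1m\sum\nolimits_{\phi}\phi^{\otimes j},
\]
where $\phi$ runs over the $m$ characters of the group, all of them real. A component with $0<|I|<j$ has rank at most $Q^{j-2}$. To cancel one outer product $\bigotimes_{i\in I}\vc x_i$ with $I\neq\varnothing$, add the $2^{|I|-1}$ terms with
\[
\vc v_i=\sigma_i\vc x_i\ (i\in I),\qquad\vc v_i=0\ (i\notin I),\qquad\vc w=2^{1-|I|},
\]
one for each choice of signs with $\prod_{i\in I}\sigma_i=-1$. They sum to $\vc e_0^{\otimes j}$ minus that outer product. We thus obtain (i) with $gm^{j-1}+O(gm+Q^{j-2})$ terms. It remains to take $q$ and $m$ large.

Suppose now $j=2$, and let $d$ be even. For $1\leq y\leq Q$ and $1\leq z\leq d/2$, add the term with $\vc v_1=\vc v_2=\vc e_y$ and short factor $\vc w_{yz}=\vc e_{2z-1}+y\vc e_{2z}$. For fixed $y$ these sum to a single outer product, and we add three terms completing it to a balanced family. For each $z\leq d$, add also the balanced family with $\vc v_1=\vc v_2=\vc 1$ and $\vc w=\vc e_z$. Then (i) holds.

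For $y\neq y'$, the span in (ii) contains $\vc e_y\otimes\vc e_{y'}\otimes\vc w_{yz}$ and $\vc e_y\otimes\vc e_{y'}\otimes\vc w_{y'z}$ for all $z$, and hence $\vc e_y\otimes\vc e_{y'}\otimes\R^d$. It also contains $\vc e_y\otimes\vc 1\otimes\R^d$, so (ii) holds. We have used $dQ/2+O(Q+d)$ terms, and we take $Q$ and $d$ large.
\end{proof}

We will enlarge the seed to dimension
\[
n=Qh^j=Qhb,\qquad b:=h^{j-1},
\]
where $h$ is a large integer. Note that $b^{-1/2}$ is a constant multiple of $\eps_j$. The Hartley vectors $\chi_x(y)=\cos(2\pi xy/h)+\sin(2\pi xy/h)$, for $x,y\in\mathbb Z/h$, are orthogonal, have mean square one, and are bounded by $\sqrt2$. Their outer products $\chi_{\vc x}$ form an orthogonal basis of $(\R^h)^{\otimes(j-1)}\cong\R^b$.

A bounded tensor has coefficients of size $O(b^{-1/2})$ in this basis, but only on average. A little redundancy makes all of them this small. This is the idea of Kashin representations \cite{Ka,LV}, which we need with the additional vectors being outer products.

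\begin{lemma}\label{lem:kashin}
For large $h$ there are $M=\lfloor\gamma b\rfloor$ outer products of sign vectors $\xi_1,\dots,\xi_M\in(\R^h)^{\otimes(j-1)}$ such that every $z\in(\R^h)^{\otimes(j-1)}$ is a linear combination of the $\chi_{\vc x}$ and the $\xi_t$ with coefficients at most $Cb^{-1/2}\nm z_G$ in absolute value.
\end{lemma}

\begin{proof}
In this proof we divide the inner product by $b$, so that the $\chi_{\vc x}$ are orthonormal and $\ip zz\leq\nm z_G^2$. Write $z_{\vc x}=\ip z{\chi_{\vc x}}$. It suffices to arrange that
\begin{equation}\label{eq:support}
\sum\nolimits_{\vc x}|z_{\vc x}|+\sum\nolimits_t|\ip z{\xi_t}|\geq c\sqrt b\qquad\text{for all unit vectors }z.
\end{equation}
Indeed, the left side is the support function of the set of combinations with coefficients in $[-1,1]$. That set then contains the ball of radius $c\sqrt b$.

For a constant $\lambda$ to be chosen, we need only consider the set $\mathcal T$ of unit vectors with $\sum|z_{\vc x}|\leq\sqrt b/\lambda^2$. Choose all signs in the factors of the $\xi_t$ independently and uniformly. For a unit vector $z$ we have $\Ex\ip z{\xi_t}^2=1/b$, so Bonami's lemma gives
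\[
\Ex\ip z{\xi_t}^4\leq9^{j-1}b^{-2},\qquad\Ex|\ip z{\xi_t}|\geq3^{1-j}b^{-1/2}.
\]
Since $M\leq b$, the sum $W=\sum_t\sigma_t\xi_t$ satisfies $\Ex W_{\vc x}^4\leq C$. Separating the coordinates with $|W_{\vc x}|\leq\lambda$ from the others, we get
\[
\Ex\sup_{z\in\mathcal T}|\ip zW|\leq\frac{\sqrt b}{\lambda}+\frac1\lambda\Ex\Bigl(\sum\nolimits_{\vc x}W_{\vc x}^4\Bigr)^{1/2}\leq\frac{C\sqrt b}{\lambda},
\]
with $C$ independent of $\lambda$. By \eqref{eq:contr}, some choice of the $\xi_t$ has
\[
\sum\nolimits_t|\ip z{\xi_t}|\geq3^{1-j}Mb^{-1/2}-4C\sqrt b/\lambda\qquad\text{for all }z\in\mathcal T.
\]
A large enough constant $\lambda$ gives \eqref{eq:support}.
\end{proof}

Write each long mode as $\R^n=\R^b\otimes\R^h\otimes V$. The first factor divides the coordinates into $b$ \textit{blocks}, with indicator vectors $\vc1_a$. A choice $(a_1,\dots,a_j)$ of one block in each long mode is a \textit{box}. The $b$ boxes obtained by varying $a_i$ alone form a \textit{line} in direction $i$.

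\begin{proposition}\label{prop:base}
For large $h$, the tensor $J\in(\R^n)^{\otimes j}\otimes\R^d$ has a decomposition
\[
J=\sum\nolimits_{p=1}^N\vc c_{p1}\otimes\dots\otimes\vc c_{pj}\otimes\vc w_p,\qquad N\leq(1+j\gamma)(1+\gamma)\frac{dn^{j-1}}{j},
\]
with faces $F_{pi}$ and the following properties.
\begin{enumerate}[\upshape(i)]
\item Each term belongs to a box $(a_1,\dots,a_j)$, in the sense that $\frac12\vc1_{a_i}\leq\vc c_{pi}\leq\frac32\vc1_{a_i}$ for all $i$. Moreover $0\leq\vc w_p\leq\vc1$, and each box holds at most $(j+1)r_0$ terms.
\item There is a constant $C_1$ such that every $H\in(\R^n)^{\otimes j}\otimes\R^d$ can be written as
\[
H=\sum\nolimits_{p=1}^N\sum\nolimits_{i=1}^j\vc x_{pi}\otimes_iF_{pi},\qquad\nm{\vc x_{pi}}_\infty\leq C_1b^{-1/2}\nm H_G.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Given a box and vectors $\psi_1,\dots,\psi_j\in\R^h$ with entries bounded by $\sqrt2$, apply to the $i$th mode of the seed the linear map
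\[
\vc e_0\mapsto\vc1_{a_i},\qquad\vc v\mapsto\vc e_{a_i}\otimes\psi_i\otimes\vc v\quad(\vc v\in V).
\]
We call the result a \textit{copy} of the seed. By Lemma~\ref{lem:seed}(i), its terms sum to the indicator of the box and its short factors sum to $\vc1$. They obey the inequalities in (i), since $\sqrt2/3<1/2$.

We place copies of two kinds. For the first, label the blocks of mode $i$ by tuples $a_i=(a_{il})_{l\neq i}\in(\mathbb Z/h)^{j-1}$. Put in every box the copy with
\[
\psi_l=\chi_{x_l},\qquad x_l=\sum\nolimits_{i\neq l}a_{il}.
\]
Along any line in direction $i$, the tuple $(x_l)_{l\neq i}$ takes each value in $(\mathbb Z/h)^{j-1}$ exactly once.

For the second kind, select $M$ blocks in each mode $i$. In every box whose $i$th block is the $t$th selected one, put a copy with $\bigotimes_{l\neq i}\psi_l=\xi_t$ and $\psi_i=\vc1$.

Each box now has between $1$ and $j+1$ copies. Divide their short factors by the number of copies in the box. All the terms then sum to $J$, and (i) holds. There are at most $(1+j\gamma)b^jr_0$ terms, and $b^jQ^{j-1}=n^{j-1}$ gives the bound on $N$.

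For (ii), use Lemma~\ref{lem:seed}(ii) to fix a basis of $V^{\otimes j}\otimes\R^d$ consisting of tensors $\vc e_y\otimes_i\Phi$. Expand $H$ in this basis. Since the basis does not depend on $n$, it suffices to treat a tensor that, after reordering factors, has the form
\[
H'\otimes(\vc e_y\otimes_i\Phi),\qquad H'\in(\R^b\otimes\R^h)^{\otimes j},\qquad\nm{H'}_G\leq1.
\]
Fix an index $s$ of $\R^b\otimes\R^h$ in mode $i$, and a line in direction $i$, given by blocks $(a_l)_{l\neq i}$. The corresponding part of $H'$ is a tensor $z\in(\R^h)^{\otimes(j-1)}$. The products $\bigotimes_{l\neq i}\psi_l$ of the copies on this line include all $\chi_{\vc x}$ and all $\xi_t$. By Lemma~\ref{lem:kashin}, $z$ is a combination of them with coefficients at most $Cb^{-1/2}$.

For each of these copies, $\bigotimes_{l\neq i}(\vc e_{a_l}\otimes\psi_l)\otimes\Phi$ is the image of $\Phi$, and is therefore a combination of the $i$th faces of the copy with bounded coefficients. Take the resulting coefficient of $F_{pi}$ as the entry $(s,y)$ of $\vc x_{pi}$. A term lies on only one line in direction $i$, so no entry is assigned twice. Setting all other entries to zero proves (ii).
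\end{proof}

\section{Existence of short decompositions for small perturbations}\label{sec:upper}

Proposition~\ref{prop:base} solves our problem to first order. A perturbation of size $b^{-1/2}$ moves the factors by about $1/b$ in each entry, which is comparable with their mean value. Negative entries of that size can be removed by averaging.

The difficulty lies in the higher-order terms, whose sum can be much larger than the perturbation itself. We will offset them using a small sample of the terms. The sampling argument is the one used for approximating zonotopes, cf.\ \cite{Ta}.

\begin{lemma}\label{lem:sample}
Let $Y_1,\dots,Y_N\in\R^m$ satisfy $\sum_pY_p(x)^2\leq\kappa^2$ at every coordinate $x$. There is a set $\mathcal P$ of at most $3\gamma N$ indices such that, whenever all $|\alpha_p|\leq1$, there are $|\beta_p|\leq1/\gamma$ with
\[
\Bigl\Vert\sum\nolimits_{p=1}^N\alpha_pY_p-\sum\nolimits_{p\in\mathcal P}\beta_pY_p\Bigr\Vert_\infty\leq\Lambda:=12\gamma^{-1}\kappa\sqrt{2\log(2m)}.
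\]
\end{lemma}

\begin{proof}
Include each index in $\mathcal P$ independently with probability $\gamma$. Apply \eqref{eq:contr} to the unit $l^1$-ball, with $\xi_p=Y_p/\gamma$ for $p\in\mathcal P$ and $\xi_p=0$ otherwise. By the maximal inequality for subgaussian variables, its right side is at most $\Lambda/3$. By Markov's inequality, some $\mathcal P$ has both $|\mathcal P|\leq3\gamma N$ and
\[
\sum\nolimits_{p=1}^N|\ip z{Y_p}|\leq\gamma^{-1}\sum\nolimits_{p\in\mathcal P}|\ip z{Y_p}|+\Lambda\nm z_1\qquad\text{for all }z.
\]
This inequality between support functions is equivalent to the inclusion of convex sets that the lemma asserts.
\end{proof}

The sampled corrections will have mixed signs. We absorb them into a second copy of $J$, much as signed computations are absorbed into a positive background in \cite{Hr}. Let $\Pi$ be the $n\times n$ matrix with all entries $1/n$.

\begin{proposition}\label{prop:exact}
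There is $c>0$ such that the following holds for large $h$. If $H\in(\R^n)^{\otimes j}\otimes\R^d$ and $\nm H_G\leq cb^{-1/2}$, then $2J+H$ is a sum of at most
\[
(1+24j2^j\gamma)N+jb^{j-1}+1
\]
terms, each with a nonnegative short factor and with long factors $\vc u$ satisfying $(I+\Pi)\vc u\geq0$.
\end{proposition}

\begin{proof}
Let $0<\theta\leq1/8$ be a constant to be fixed at the end, and put $c=\theta/C_1$ and
\[
t_s=\theta b^{-1-(s-1)/3},\qquad s=1,2,\dots.
\]
For large $h$ we have $t_s+t_{s+1}+\dots\leq2t_s$. Starting from $H_1=H$ and $\vc u_{pi}^{(0)}=\vc c_{pi}$, we will construct residuals $H_s$ with
\begin{equation}\label{eq:ind}
C_1b^{-1/2}\nm{H_s}_G\leq t_s.
\end{equation}

Given $H_s$, Proposition~\ref{prop:base} yields $H_s=\sum_{p,i}\vc x^{(s)}_{pi}\otimes_iF_{pi}$ with $\nm{\vc x^{(s)}_{pi}}_\infty\leq t_s$. Set
\[
\vc u^{(s)}_{pi}=\vc u^{(s-1)}_{pi}+\vc x^{(s)}_{pi},\qquad X_s=\sum\nolimits_p\vc u^{(s)}_{p1}\otimes\dots\otimes\vc u^{(s)}_{pj}\otimes\vc w_p,
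\]
and let $X_0=J$. Changing one factor at a time gives
\begin{equation}\label{eq:tele}
X_s-X_{s-1}=H_s+\sum\nolimits_{p,i}\vc x^{(s)}_{pi}\otimes_iY^{(s)}_{pi},
\end{equation}
where
\[
Y^{(s)}_{pi}=\vc u^{(s)}_{p1}\otimes\dots\otimes\vc u^{(s)}_{p,i-1}\otimes\vc u^{(s-1)}_{p,i+1}\otimes\dots\otimes\vc u^{(s-1)}_{pj}\otimes\vc w_p-F_{pi}.
\]

We first estimate these tensors. Let $\vc m_a=\vc1_a+b^{-1}\vc1$. At each coordinate, $\sum_a\vc m_a=2$ and $\sum_a\vc m_a^2\leq4$. Every factor constructed so far is within $2\theta/b$ of $\vc c_{pl}$, so it is dominated in absolute value by $2\vc m_{a_l}$, where $(a_1,\dots,a_j)$ is the box of $p$.

Suppose that, for each $p$, $\Delta_p$ is the difference of two $i$th faces formed from such factors and $\vc w_p$, and that corresponding factors differ entrywise by at most $t$. Then $\Delta_p$ telescopes into $j-1$ outer products. The one indexed by $l$ has a factor bounded by $t$ in mode $l$, and by $2\vc m_{a_{l'}}$ in each remaining long mode $l'$. When we sum over boxes, the blocks $a_i$ and $a_l$ contribute a factor $b^2$, and each other block contributes a constant. Hence, entrywise,
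\[
\sum\nolimits_p|\Delta_p|\leq Cb^2t,\qquad\sum\nolimits_p\Delta_p^2\leq Cb^2t^2.
\]
Taking $t=2t_1=2\theta/b$, and then $t=2t_4=2\theta/b^2$, we obtain the entrywise bounds
\begin{equation}\label{eq:Y}
\sum\nolimits_p\bigl(Y^{(s)}_{pi}\bigr)^2\leq C,\qquad\sum\nolimits_p\bigl|Y^{(s)}_{pi}-Y^{(4)}_{pi}\bigr|\leq C\quad\text{if }s>4.
\end{equation}

The second bound allows us to stop sampling after four steps. For $s\leq4$ and each $i$, let $\mathcal P^{(s)}_i$ be the set that Lemma~\ref{lem:sample} provides for the family $(Y^{(s)}_{pi})_p$. For any $s$ put $s'=\min(s,4)$. Applying the lemma to each coordinate of mode $i$ separately, we find vectors $\vc z^{(s)}_{pi}$ with entries bounded by $t_s/\gamma$ such that
\[
Z_s:=\sum\nolimits_i\sum\nolimits_{p\in\mathcal P^{(s')}_i}\vc z^{(s)}_{pi}\otimes_iY^{(s')}_{pi}
\]
is within $Ct_s\sqrt{\log b}$ of $\sum_{p,i}\vc x^{(s)}_{pi}\otimes_iY^{(s')}_{pi}$ in the $G$-norm. Define
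\[
H_{s+1}=Z_s-\sum\nolimits_{p,i}\vc x^{(s)}_{pi}\otimes_iY^{(s)}_{pi}.
\]
By \eqref{eq:Y}, $\nm{H_{s+1}}_G\leq Ct_s\sqrt{\log b}$, with $C$ independent of $s$. Since $b^{-1/2}\sqrt{\log b}=o(b^{-1/3})$, this proves \eqref{eq:ind} for $s+1$ when $h$ is large.

Equation \eqref{eq:tele} now reads $X_s-X_{s-1}=H_s-H_{s+1}+Z_s$. The factors converge and $H_s\to0$. With $X_\infty=\lim X_s$ and $Z=\sum_sZ_s$, we get the exact identity
\[
2J+H=X_\infty+(J-Z).
\]
A long factor of one of the $N$ terms of $X_\infty$ has entries at least $-2\theta/b$ and mean at least $1/(2b)-2\theta/b$. As $\theta\leq1/8$, it satisfies $(I+\Pi)\vc u\geq0$.

It remains to decompose $J-Z$ nonnegatively. Collect the steps $s\geq4$, and write each $Y^{(s')}_{pi}$ as a difference of two faces. This expresses $-Z$ as a sum of at most $24j\gamma N$ outer products. One that arises from $(p,i)$ is dominated in absolute value, factor by factor, by
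\[
M_\ell:=\frac{2\theta}{\gamma b}\vc1\otimes_i\Bigl(\bigotimes\nolimits_{l\neq i}2\vc m_{a_l}\otimes\vc1\Bigr),
\]
which depends only on the line $\ell$ in direction $i$ through the box of $p$. Each of the $jb^{j-1}$ lines occurs at most $\nu=8(j+1)r_0b$ times, and
\[
\nu\sum\nolimits_\ell M_\ell=16j(j+1)4^{j-1}r_0\gamma^{-1}\theta\,J.
\]
Choose $\theta$ so that the coefficient of $J$ is at most one.

We can then take out of $J$ one copy of the appropriate $M_\ell$ for each outer product in $-Z$. What is left of $J$ is a nonnegative combination of $J$ and the $M_\ell$, and needs at most $jb^{j-1}+1$ terms. Each outer product together with its $M_\ell$ is a sum of $2^j$ nonnegative terms, because if $|\vc x_l|\leq\vc y_l$ for $l=1,\dots,j+1$, then
\[
\bigotimes\nolimits_l\vc y_l+\bigotimes\nolimits_l\vc x_l=2^{-j}\sum_{\substack{\sigma\in\{\pm1\}^{j+1}\\ \sigma_1\cdots\sigma_{j+1}=1}}\bigotimes\nolimits_l(\vc y_l+\sigma_l\vc x_l).
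\]
Adding up the numbers of terms completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\geq3$, $2\leq j\leq k$, and $\eta>0$. There is $c>0$ such that, for all large $n$, every order-$k$ tensor $A\in\R^{n\times\dots\times n}$ with $\nm{A-J}_G\leq c\eps_j$ satisfies
\[
\rk(A)\leq(1+\eta)n^{k-1}/j.
\]
\end{theorem}

\begin{proof}
First let $A\in(\R^n)^{\otimes j}\otimes\R^d$ with $n=Qh^j$. The matrix $(I+\Pi)/2$ fixes $\vc1$, and its inverse $2I-\Pi$ has norm at most $3$ on $l^\infty$. Let $H$ be obtained by applying this inverse to every long mode of $2(A-J)$. Then $\nm H_G\leq2\cdot3^jc\eps_j$, so Proposition~\ref{prop:exact} applies if $c$ is small. Applying $(I+\Pi)/2$ to every long mode turns the decomposition of $2J+H$ into a nonnegative decomposition of $2A$. Its length is at most
\[
\bigl((1+24j2^j\gamma)(1+j\gamma)(1+\gamma)+o(1)\bigr)\frac{dn^{j-1}}j.
\]
For other values of $n$, pad $A$ with ones up to the next dimension of the form $Qh^j$. This is $(1+o(1))n$, so the same bound holds after decreasing $c$.

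Now let $A$ have order $k$. If $j\geq3$, then $d=1$, and we decompose separately the $n^{k-j}$ slices obtained by fixing the last $k-j$ indices. If $j=2$, we fix the last $k-3$ indices and cut the third mode into $\lceil n/d\rceil$ groups of size $d$, padding the last group with ones. In either case the theorem follows by taking $\gamma$ small.
\end{proof}

\section{Nonnegative ranks of random tensors}\label{sec:random}

The two theorems combine to give the step function described in the introduction.

\begin{corollary}\label{cor:steps}
Let $1\leq j\leq k$ and $0<\eps=\eps(n)\leq1$. Assume that $\eps\ll\eps_j$ if $j>1$, and that $\eps\gg\eps_{j+1}$ if $j<k$. Then the largest nonnegative rank in the ball $\{A\mid\nm{A-J}_G\leq\eps\}$ is
\[
(1+o(1))\,n^{k-1}/j.
\]
So is the nonnegative rank of a uniformly random element of the ball, with probability tending to one.
\end{corollary}

\begin{proof}
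The upper bound is Theorem~\ref{thm:upper} if $j>1$, and the decomposition into fibers if $j=1$. The lower bound is Theorem~\ref{thm:lower} with $j+1$ in place of $j$ if $j<k$, and the parameter count if $j=k$.
\end{proof}

The center of the ball need not be $J$. Let $B$ have bounded entries and a nonnegative decomposition with $o(n^{k-1})$ terms, one of which has all entries at least a constant $c_0>0$. Then Corollary~\ref{cor:steps} holds for balls about $B$ of radius $\eps\leq c_0$. For the upper bound, add the perturbation to the distinguished term and rescale the coordinates of each mode so that this term becomes $J$. For the lower bound, note that Proposition~\ref{prop:cells} applies to a cube with any center.

Proposition~\ref{prop:cells} also tells us how many hidden classes a typical joint distribution requires.

\begin{corollary}\label{cor:simplex}
If $A$ is uniformly distributed on the simplex of $n\times\dots\times n$ probability tables, then $\rk(A)/n^{k-1}\to1$ in probability.
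\end{corollary}

\begin{proof}
Up to a scalar factor, the entries of $A$ are independent exponential variables of mean one. With probability tending to one they all lie in $[0,K]$, where $K=2k\log n$. Apply Proposition~\ref{prop:cells} to $[0,K]^D$ with $j=2$ and $L=\lceil(\log n)^{4/\eta}\rceil$. Each cell has probability at most $(K/L)^D$. The cells that contain a tensor of nonnegative rank at most $(1-\eta)n^{k-1}$ therefore have total probability at most $(CKL^{-\eta/2})^D$, which tends to zero.
\end{proof}

Thus, of all the typical nonnegative ranks found in \cite{QCL,SMS}, only those near the top have appreciable volume in the simplex.

\section{Aside: tables of counts}\label{sec:counts}

In practice noise often comes from sampling. If $k$ independent uniform variables are observed a Poisson number of times, the cells of their contingency table are independent Poisson variables. The population needs a single hidden class. The number needed to reproduce the sample depends on the expected count per cell.

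\begin{corollary}
Let the entries of $A$ be independent Poisson variables of mean $\lambda=n^\beta$, where $\beta>0$ is none of $\frac12,\frac23,\dots,\frac{k-1}k$. Let $j$ be the largest integer in $\{1,\dots,k\}$ with $(j-1)/j<\beta$. Then $\rk(A)/n^{k-1}\to1/j$ in probability.
\end{corollary}

\begin{proof}
With probability tending to one, $A$ lies in the cube $\mathcal B$ of tensors with all entries within $\sqrt\lambda\log n$ of $\lambda$. If $j>1$, then $\lambda^{-1/2}\log n\ll\eps_j$, and Theorem~\ref{thm:upper} applied to $A/\lambda$ gives the upper bound. If $j=1$, the upper bound is trivial.

Divide $\mathcal B$ into $L^D$ cells, where $L=\lceil(\log n)^{4/\eta}\rceil$. Their side $\tau=2\sqrt\lambda(\log n)/L$ tends to infinity, and a Poisson variable takes each value with probability at most $C/\sqrt\lambda$. So each cell has probability at most $(C(\log n)/L)^D$.

We claim that at most $C^DL^{(1-\eta/2)D}$ cells contain a tensor of nonnegative rank at most $(1-\eta)n^{k-1}/j$. If $j<k$, then $\beta<j/(j+1)$ gives $\tau\geq2\lambda\eps_{j+1}$ for large $n$. The claim is then Proposition~\ref{prop:cells}, with $K=2\lambda$ and $j+1$ in place of $j$. If $j=k$, such tensors depend polynomially on at most $(1-\eta)D$ parameters, and the claim is Warren's bound. These cells have total probability at most $(CL^{-\eta/2}\log n)^D$, which tends to zero.
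\end{proof}

For three variables, the most parsimonious exact model of the sample therefore has about $n^2$ classes until the counts reach $n^{1/2}$ per cell. It has about $n^2/2$ until they reach $n^{2/3}$, and about $n^2/3$ from then on.

\end{document}
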